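\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,float}
\floatstyle{ruled}
\newfloat{algorithm}{h}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{note}{Note}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eacc}{\epsilon_{acc}}
\newcommand{\tk}{\tilde{k}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Learn}{\mathrm{Learn}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}

\title{A Short Volume Proof for Life-Long Learning of Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that meets many related tasks should need less data for the later ones. The main theorem of Balcan, Blum and Vempala makes this precise for $m$ halfspaces in $\R^n$ of effective dimension $k$: a natural streaming algorithm learns them all to error $\epsilon$ from $\tO(nk^2/\epsilon^2+km/\epsilon)$ examples. We prove this bound, for the same algorithm and hypotheses, by estimating the volume of one parallelepiped in two ways. With a larger accuracy parameter the same proof gives $\tO(nk/\epsilon+km/\epsilon)$. Their theorem also asserts that the algorithm creates at most $k$ metafeatures. We show that this clause is false as stated, and we recover it, with the exact bound $k$, by adding a step that uses no data.
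\end{abstract}

\section{Introduction}

A basic question in life-long learning is whether a representation assembled from imperfect hypotheses is good enough to help with later tasks. Balcan, Blum and Vempala~\cite{BBV} studied this question for halfspaces under isotropic log-concave distributions. Their algorithm tries to learn each target to error $\epsilon$ within the span of its current \emph{metafeatures}. When this fails, it learns the target from scratch to a smaller error $\eacc$ and makes the result a new metafeature. Their main theorem (Theorem~1 of~\cite{BBV}) takes
\begin{equation}\label{eq:orig}
\gamma=c_1\epsilon,\qquad 2k\eacc/\gamma+\gamma=c_2\epsilon
\end{equation}
for small constants $0<c_1<c_2$, so that $\eacc=c_1(c_2-c_1)\epsilon^2/(2k)$. For targets of $\gamma$-effective dimension at most $k$, it makes two claims:
\begin{itemize}
\item[(A)] All $m$ problems are learned to error $\epsilon$ from $\tO(nk/\eacc+km/\epsilon)$ labeled examples.
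\item[(B)] There are at most $k$ metafeatures, so the matrix of predictors has rank at most $k$.
\end{itemize}

Earlier analyses track how well the learned subspace approximates the true one. In Section~\ref{se:main} we avoid that question and simply count. Each metafeature is far from the span of the earlier ones, so the parallelepiped they generate has large volume. All of them are close to one $k$-dimensional subspace, so it has small volume. Comparing the two estimates gives (A), for the unchanged algorithm and for every $\eacc$ up to a small constant times $\epsilon$. No perturbation lemma, induction or ellipsoid is needed.

Claim (B) cannot be proved for the unchanged algorithm. In Section~\ref{se:counter} we give four targets of rank three on which the theorem fails with probability at least $1/2-o(1)$, whatever single-task learners are used. We therefore prove (B) after a repair that costs no examples: a final projection makes the rank at most $k$ (Theorem~\ref{thm:main}). If one also wants at most $k$ metafeatures during the run, a one-line discarding rule suffices (Section~\ref{se:discard}).

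\subsection{Related Work}

The model, the algorithm and the notion of effective dimension come from~\cite{BBV}. The proof there rests on two lemmas about angles between subspaces, the second of which is refuted in Note~\ref{note:gap}.

The closest later work is by Cao, Liu and Vempala~\cite{CLV}. For targets lying exactly in a $k$-dimensional subspace and $\eacc=\Theta(\epsilon/\sqrt{k})$, they obtain $O(k\log(\log(k)/\epsilon))$ metafeatures and $\tO(nk^{1.5}/\epsilon+km/\epsilon)$ examples. Their argument is already one of volume: it follows the largest ellipsoid inside a growing set of well-approximated vectors. They also introduced data-free refinement of the representation, and our final projection is a version of it. Our proof needs neither the exact subspace nor the factor $\sqrt{k}$.\footnote{Theorem~2 of~\cite{CLV} states a lower bound of $\Omega(nk^{1.5}/\epsilon+km/\epsilon)$ for algorithms that use a single-task learner as a black box. Our proof uses only the error guarantee of the from-scratch learner, so by Note~\ref{note:better} that lower bound cannot extend to Algorithm~\ref{alg}. We have not determined the source of the discrepancy.} Wang, Zhang and Vinayak~\cite{WZV} treat general function classes through an eluder dimension, which they bound for linear representations by the elliptical potential lemma. Their algorithm stores past examples.

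Counting vectors with large successive residuals by the volume they generate is a known technique. Lemma~\ref{lem:vol} is a variant of the geometric lemma used by Bhaskara, Lattanzi, Vassilvitskii and Zadimoghaddam~\cite{BLVZ} for online low-rank approximation; we prove it by a change of scale. The volume-increasing exchanges of Section~\ref{se:discard} are familiar from rank-revealing factorizations~\cite{GE} and barycentric spanners~\cite{AK}. The counterexample builds on Kahan's observation~\cite{Kahan} that a triangular matrix can be much closer to singular than its diagonal suggests.

\section{Preliminaries}

Problems $1,\ldots,m$ arrive in order, and examples for a problem are available only during its turn. Problem $i$ has an isotropic log-concave marginal $D_i$ on $\R^n$ and labels $\sign(a_i\cdot x)$, where $a_i$ is a unit vector. Hypotheses are also unit vectors, and the error of $h$ is $\Pr_{x\sim D_i}[\sign(h\cdot x)\ne\sign(a_i\cdot x)]$. We assume $n\ge2$, $1\le k\le n$ and $0<\epsilon\le1/2$. The notation $\tO$ hides logarithmic factors in $1/\epsilon$, $1/\eacc$, $m$ and $1/\delta$, where $\delta$ is the failure probability.

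We write $\theta(u,v)$ for the angle between two vectors, and $\theta(u,W)$ for the least angle between $u$ and a nonzero vector of the subspace $W$. Thus $\dist(u,W)=\sin\theta(u,W)$ for unit $u$. Following~\cite{BBV}, a subsequence of the targets is \emph{$\gamma$-separated} if each member after the first makes an angle greater than $\gamma$ with the span of its predecessors. The \emph{$\gamma$-effective dimension} is the greatest length of such a subsequence.

For a single problem we use the standard VC bound (see, e.g., \cite[Chapter~5]{AB}). The procedure below minimizes empirical error over $W$ and accepts if the minimum is at most $3\alpha/4$.

\begin{fact}\label{fact:vc}
For a $d$-dimensional subspace $W$, there is a procedure $\Learn(W,\alpha)$ that draws $O((d\log(1/\alpha)+\log(1/\beta))/\alpha)$ examples and, with probability at least $1-\beta$, either returns a hypothesis in $W$ of error at most $\alpha$, or correctly reports that every hypothesis in $W$ has error greater than $\alpha/2$.
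\end{fact}

For $W=\{0\}$ the procedure reports failure at once. The gap between $\alpha/2$ and $\alpha$ is the same one allowed in~\cite{BBV}.

\section{Life-long Learning of Halfspaces via Volume}\label{se:main}

We begin with two lemmas. The first converts errors to angles. It is known~\cite{BL,BBV}, and we include the usual argument.

\begin{lemma}\label{lem:angle}
There are absolute constants $0<c\le1\le c'$ such that the error of any hypothesis $h$ on problem $i$ lies between $c\,\theta(h,a_i)$ and $c'\theta(h,a_i)$.
\end{lemma}

\begin{proof}
Project $D_i$ onto a plane containing $h$ and $a_i$. The resulting density $g$ is isotropic and log-concave. Hence, for an absolute constant $K$, we have $g(z)\ge1/K$ when $\|z\|\le1/9$~\cite{LV}, and $g(z)\le Ke^{-\|z\|/K}$ everywhere~\cite{KLT}. So $\int_0^\infty g(r\xi)\,r\,dr$ lies between two positive absolute constants for every unit vector $\xi$. Integrate over the region of disagreement, which consists of two wedges of angle $\theta(h,a_i)$.
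\end{proof}

The second lemma does the counting. Let $\vol(x_1,\ldots,x_N)$ be the $N$-dimensional volume of the parallelepiped with edges $x_j$. For any ordering of the edges it equals the product of the \emph{heights} $\dist(x_j,\spn(x_1,\ldots,x_{j-1}))$. In particular, it is at most the product of the lengths.

\begin{lemma}\label{lem:vol}
Let $\rho>0$ and $0<\eta\le1$. Suppose the unit vectors $w_1,\ldots,w_N$ have all heights at least $\rho$, and all lie within distance $\eta$ of a subspace $V$ of dimension at most $k$. Then
\[
\eta^k\rho^N\le(2\eta)^N .
\]
\end{lemma}

\begin{proof}
Let $T$ be the linear map that multiplies $V$ by $\eta$ and fixes $V^\perp$. It scales all $N$-dimensional volumes in $E=\spn(w_1,\ldots,w_N)$ by one common factor. To estimate the factor, take a unit cube in $E$ whose first edges form a basis of $E\cap V^\perp$. These edges are fixed by $T$. There are at most $k$ other edges, and their heights stay at least $\eta$ because $\|Tx\|\ge\eta\|x\|$ for all $x$. So the factor is at least $\eta^k$. The components of $Tw_j$ in $V$ and $V^\perp$ each have length at most $\eta$, and therefore
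\[
\eta^k\rho^N\le\eta^k\vol(w_1,\ldots,w_N)\le\vol(Tw_1,\ldots,Tw_N)\le(2\eta)^N.\qedhere
\]
\end{proof}

Steps 1--3 of Algorithm~\ref{alg} are the algorithm of~\cite{BBV}. Step~$3'$ is the alternative ending that restores (B).

\begin{algorithm}
{\bf Input}: $n,m,k,\epsilon,\eacc$, and examples for each problem in turn.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Start with no metafeatures. Throughout, $W$ is the span of the current metafeatures.
\item For $i=1,\ldots,m$, call $\Learn(W,\epsilon)$ on problem $i$.
\begin{itemize}
\item[(a)] If it returns a hypothesis, let $h_i$ be that hypothesis.
\item[(b)] Otherwise let $h_i=\Learn(\R^n,\eacc)$, and add $h_i$ as a metafeature.
\end{itemize}
\item Let $\tA$ be the matrix with rows $h_1,\ldots,h_m$.
\item[$3'$.] (In place of Step 3.) Choose a $k$-dimensional subspace $U$ minimizing $\max_i\theta(h_i,U)$, and take a basis of $U$ as the final metafeatures. Let row $i$ of $\tA$ be a unit vector of $U$ closest to $h_i$.
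\end{enumerate}
{\bf Output}: the predictors $x\mapsto\sign(\tA_i\cdot x)$.
\caption{Life-long learning of halfspaces, with an optional final projection\label{alg}}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $c_0=c^2/(96c'^2)$, let $0\le\gamma\le c_0\epsilon$ and $0<\eacc\le c_0\epsilon$. Suppose the marginals are isotropic log-concave and the targets have $\gamma$-effective dimension at most $k$. Each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg} with Step~3 learns every problem to error $\epsilon$. It learns $\tk=O(k\log(1/\epsilon))$ problems from scratch and uses $\tO(nk/\eacc+km/\epsilon)$ labeled examples.
\item[(ii)] When run with $\epsilon'=c\epsilon/(3c')$ in place of $\epsilon$ and with Step~$3'$, it has all the guarantees in (i), and it ends with $k$ metafeatures, so $\rank\tA\le k$.
\end{itemize}
\end{theorem}

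The parameters~\eqref{eq:orig} satisfy these conditions whenever $c_2\le c_0$, and the sample bound is then $\tO(nk^2/\epsilon^2+km/\epsilon)$.

\begin{proof}
Take $\beta=\delta/(2m)$ in Fact~\ref{fact:vc}, so that all calls are correct with probability at least $1-\delta$. Assume that they are.

(i) Every $h_i$ has error at most $\epsilon$ by construction. Put $\eta=\epsilon/(16c')$. We will use only that $\gamma\le\eta/2$ and $\eacc/c\le\eta/2$. By Lemma~\ref{lem:angle}, each metafeature is within distance $\eta/2$ of its target.

\emph{The metafeatures are near a small subspace.} Keep $a_1$, then scan the remaining targets and keep each one whose angle to the span of those already kept exceeds $\gamma$. The kept targets are $\gamma$-separated, so their span $V$ has dimension at most $k$. Every target is within angle $\gamma$ of $V$. Hence every metafeature is within distance $\eta$ of $V$.

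\emph{Their heights are large.} If problem $i>1$ reaches Step 2(b), then every hypothesis in $W$ has error greater than $\epsilon/2$. By Lemma~\ref{lem:angle}, $\theta(a_i,W)>\epsilon/(2c')=8\eta$, so $\dist(a_i,W)>\frac2\pi\cdot8\eta>5\eta$. The new metafeature therefore satisfies
\begin{equation}\label{eq:height}
\dist(h_i,W)\ge4\eta .
\end{equation}
For $i=1$ this distance is $1$, so \eqref{eq:height} holds as well.

Lemma~\ref{lem:vol} with $\rho=4\eta$ now gives $2^{\tk}\le\eta^{-k}$, that is, $\tk\le k\log_2(16c'/\epsilon)$. The $\tk$ calls in Step 2(b) cost $\tO(n/\eacc)$ examples each, and the $m$ other calls cost $\tO(\tk/\epsilon)$ each. This proves (i).

(ii) The choice of $c_0$ lets us apply the argument above with $\epsilon'$. Then $\theta(h_i,a_i)\le\epsilon'/c$ and $\theta(a_i,V)\le\gamma\le\epsilon'/c$, so every $h_i$ is within angle $2\epsilon'/c$ of $V$. By minimality the same is true of $U$. Row $i$ of $\tA$ is thus within angle $3\epsilon'/c$ of $a_i$, and its error is at most $3c'\epsilon'/c=\epsilon$. All the rows lie in $U$.
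\end{proof}

\begin{note}\label{note:better}
Taking $\eacc=c_0\epsilon$ gives $\tO(nk/\epsilon+km/\epsilon)$ examples. Like the original theorem, Theorem~\ref{thm:main} concerns examples and not running time. In particular, we do not claim that Step~$3'$ is efficient.
\end{note}

\subsection{Halfspaces with at most $k$ metafeatures throughout}\label{se:discard}

One may also want every problem to be attempted over at most $k$ metafeatures. For this, append the following rule to Step 2(b):
\begin{quote}
If there are now $k+1$ metafeatures, discard the one closest to the span of the other $k$.
\end{quote}
The hypotheses $h_i$ already recorded are kept.

\begin{theorem}\label{thm:discard}
Assume the hypotheses of Theorem~\ref{thm:main}, and also $\eacc\le c_0\epsilon/(k+1)$, which holds under~\eqref{eq:orig} when $c_2\le c_0$. With the discarding rule, at most $k$ metafeatures are carried from one problem to the next, and both parts of Theorem~\ref{thm:main} still hold.
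\end{theorem}

\begin{proof}
Only the number of problems learned from scratch needs a new bound. Define $\eta$ as before; \eqref{eq:height} is unaffected.

Suppose there are $k+1$ metafeatures $w_j$, with targets $a_{i_j}$. These targets are not $\gamma$-separated, so $\|\sum_j\lambda_ja_{i_j}\|\le\gamma$ for some coefficients, one of which is $1$. Dividing by the largest $|\lambda_j|$, we may assume $\max_j|\lambda_j|=1$. Then
\[
\Big\|\sum_j\lambda_jw_j\Big\|\le\gamma+(k+1)\eacc/c\le\eta ,
\]
so some $w_j$ is within distance $\eta$ of the span of the others. A discard therefore multiplies the volume of the metafeatures by at least $1/\eta$. By~\eqref{eq:height}, an addition multiplies it by at least $4\eta$. After $N\ge k$ additions and $N-k$ discards, the volume is at least $4^N\eta^k$. It is at most $1$, so $N\le k\log_4(1/\eta)$.
\end{proof}

\section{Life-long Learning without Revision: a Counterexample}\label{se:counter}

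We now show that (B) requires some change to the algorithm. Let $n=m=4$ and $k=3$. Let every marginal be standard Gaussian, so that error equals angle divided by $\pi$. Put $t=10\epsilon$. For a sign $\sigma=\pm1$, the targets are the normalizations of
\[
b_1=e_1+\sigma t^3e_4,\qquad b_2=e_1+te_2,\qquad b_3=e_2+te_3,\qquad b_4=e_3+\sigma te_4 .
\]
Since $b_1-b_2+tb_3=t^2b_4$, their $\gamma$-effective dimension is at most $3$ for every $\gamma\ge0$.

Consider Steps 1--3 of Algorithm~\ref{alg} with arbitrary procedures in place of $\Learn$, subject only to $h_i\in W$ in Step 2(a). Call a run \emph{good} if its Step 2(a) hypotheses have error at most $\epsilon$, its Step 2(b) hypotheses have error at most $\eacc$, and $\rank\tA\le3$.

\begin{theorem}\label{thm:counter}
Let $t\le1/100$ and $\eacc\le\epsilon^2$. If at most $M$ examples are drawn for the first problem, then for one of the two signs the run is good with probability at most $(1+Mt^3)/2$.
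\end{theorem}

The theorem of~\cite{BBV} allows only $M=\tO(1/\epsilon^2)$ here. This bound then tends to $1/2$ as $\epsilon\to0$, however small the constants in~\eqref{eq:orig} are.

\begin{proof}
\emph{In a good run, $h_1,h_2,h_3$ are linearly independent.} Problem 1 is learned from scratch. The angle from $b_2$ to $\spn(h_1)$ is then at least $\arctan t-t^3-\pi\epsilon^2>t/2>\pi\epsilon$. So $h_2\notin\spn(h_1)$, and problem 2 is also learned from scratch. For $j=1,2$, let $x_j$ be the projection of $b_j$ onto $\spn(h_j)$. Then $\|x_j-b_j\|\le\pi\epsilon^2\|b_j\|\le t^2/25$, and hence
\[
\|x_1-e_1\|\le t^2/20,\qquad \|(x_2-x_1)/t-e_2\|\le t/10 .
\]
Thus $px_1+q(x_2-x_1)/t$ differs from $pe_1+qe_2$ by at most $(t/9)\sqrt{p^2+q^2}$. So every nonzero vector of $\spn(h_1,h_2)$ is within angle $\arcsin(t/9)$ of $\spn(e_1,e_2)$. The angle from $b_3$ to $\spn(h_1,h_2)$ is therefore at least $\arctan t-\arcsin(t/9)>t/2>\pi\epsilon$, and $h_3\notin\spn(h_1,h_2)$.

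\emph{The same $h_1,h_2,h_3$ cannot occur in good runs for both signs.} Let $z$ be a unit normal to their span. In a good run this span also contains $h_4$, so $|z\cdot b_j|\le\pi\epsilon\|b_j\|\le t/3$ for all four $j$. If this held for both signs, we would have
\[
|z_1|\le t/3,\qquad |z_2+tz_3|\le t/3,\qquad |z_3|+t|z_4|\le t/3 .
\]
Then $|z_1|,|z_2|,|z_3|\le t$ and $|z_4|\le1/3$, contradicting $\|z\|=1$.

\emph{The first three problems rarely reveal the sign.} Run both instances with the same unlabeled points and the same random bits. Problems 2 and 3 do not depend on $\sigma$. The two versions of $b_1$ label a point differently with probability at most $2t^3/\pi\le t^3$. So with probability at least $1-Mt^3$ the runs produce the same $h_1,h_2,h_3$, and then at most one of them is good. The two probabilities of a good run therefore sum to at most $1+Mt^3$.
\end{proof}

\begin{note}\label{note:gap}
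The example also locates the gap in~\cite{BBV}. Lemma~3 there says that perturbing each of $k$ $\gamma$-separated vectors by an angle at most $\eacc\le\gamma^2/(10k)$ moves their span by an angle at most $2k\eacc/\gamma$. For small $t$, take $(b_1,b_2,b_3)$ and $(e_1,b_2,b_3)$, with $\gamma=t/2$ and $\eacc=t^3$. The lemma gives the bound $12t^2$. But the two spans have normals $(-\sigma t^3,\sigma t^2,-\sigma t,1)$ and $e_4$, so their angle is $(1+o(1))t$. The inductive proof adjoins the last vector to both spans and needs the earlier vectors to remain separated. Here they do not: $b_2$ is within $O(t^2)$ of $\spn(b_1,b_3)$.
\end{note}

\section{Discussion and Open Problems}

Small errors in the metafeatures can compound, so $k$ accurate hypotheses need not span a good subspace. The volume argument shows that this matters little, because the resulting failures can occur only $O(k\log(1/\epsilon))$ times. We leave two questions. Can the rank be brought down to exactly $k$ in polynomial time when $\gamma=\Theta(\epsilon)$? The semidefinite rounding of~\cite{CLV} reaches dimension $2k-1$. And what are the correct counts of metafeatures in the two-level setting of~\cite[Theorem~2]{BBV}, whose proof invokes the lemma discussed in Note~\ref{note:gap}?

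\end{document}
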